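# FLECS-RT: Learning a Federated Hessian from Õ(n + d) Hessian-Vector Products via Randomly Truncated Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FLECS and FLECS-CGD, a server learns curvature from Hessian-vector products computed by $n$ workers. Recovering the local Hessians takes $nd$ products in dimension $d$, while iterative Newton solvers pay polynomially in the condition number. We show that both costs can be avoided. For arbitrary positive definite local Hessians, $\tilde O(n+d/\delta^2)$ products give a $(1\pm\delta)$ spectral approximation of the global Hessian in polylogarithmically many rounds. The bound does not depend on heterogeneity or conditioning, even logarithmically. We prove matching lower bounds. In particular, the oracle complexity of a Newton system, or of a convex quadratic finite sum, is $\tilde\Theta(\min\{nd,\ d+n\log(1/\varepsilon)\})$. Combined with compressed gradient differences, the estimator gives a globally convergent method for objectives with stable Hessians, whose final linear rate depends only on the compressor.

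## 1 Introduction

We study the federated learning problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

where the convex loss $f_i$ is known only to worker $i$. The losses may be unrelated to one another.

Compressing gradient differences (Mishchenko et al., 2019) makes the rounds of a first-order method cheap, but their number grows with the condition number $\kappa$. FedNL (Safaryan et al., 2021b) removes this dependence locally, at the price of a $d\times d$ matrix on every worker. FLECS (Agafonov et al., 2022b) moves these matrices to the server and asks each worker for only $m$ Hessian-vector products per round. FLECS-CGD (Agafonov et al., 2022a) also compresses the gradients.

The theory of the last two methods does not show that the products help. The global bound for FLECS-CGD is no better than $O(\kappa^2\log(1/\varepsilon))$ iterations. The local rate of FLECS assumes that the local Hessian approximations are already accurate. This leaves open the question on which the design rests: *how many products does the server need to learn the curvature of $F$?*

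We know of two general bounds. Querying a basis on every worker costs $nd$ products. Accelerated variance reduction solves one Newton system with $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ products (Allen-Zhu, 2018). That rate is essentially optimal for smooth finite sums in high dimension (Woodworth and Srebro, 2016). Recent work reduces the number of Hessians that a method evaluates (Adil et al., 2025; Zhang et al., 2026), but in our model each local Hessian still costs $d$ products.

Better bounds are known under stronger access. Sums of explicitly given positive semidefinite matrices can be sparsified (de Carli Silva et al., 2016). Newton sketches (Pilanci and Wainwright, 2017) and block leverage scores (Xu et al., 2016) use a square root of each local Hessian. The closest result is that of Ghadiri et al. (2024), who solve distributed least squares by communicating about $n+d$ vectors. Their workers also hold square roots, namely the rows of the data. A Hessian-vector oracle does not provide these.

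**Contribution.** Our main result is that $\tilde O(n+d)$ products suffice to approximate the Hessian within a constant factor. When $n\ge d$, this is a polylogarithmic number per worker on average. When $n\ge d^{1+\theta}$ for a fixed $\theta>0$, it is a constant number. Together with our lower bounds, this determines the following complexities.

| Task | Previous upper bound | This paper |
|---|---|---|
| $(1\pm\delta)$ approximation of the Hessian | $nd$ | $\tilde\Theta(\min\{nd,\ n+d/\delta^2\})$ |
| Newton system, accuracy $\varepsilon$, arbitrary $\kappa$ | $nd$ | $\tilde\Theta(\min\{nd,\ d+n\log\frac1\varepsilon\})$ |
| Newton system, constant accuracy, $\kappa\ge3n$ | $O(\min\{nd,\sqrt{n\kappa}\})$ | $\tilde\Theta(n+\min\{\sqrt{n\kappa},\ d\})$ |

We then use the estimator in a method for (1), which we call FLECS-RT (FLECS with **R**andom **T**runcation).

Several ingredients are borrowed. Our bound for one sketch follows Halko et al. (2011). Removing a low-rank part before sampling recalls Hutch++ (Meyer et al., 2021). Random truncation is a standard way to remove bias (Rhee and Glynn, 2015), and the recursion over random subsets is due to Cohen et al. (2015). The lower bounds use the Wishart conditioning of Braverman et al. (2020). The new ingredient is an unbiased matrix estimator that plays the role of leverage score sampling without a square root.

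**Organization.** Section 2 fixes the model, Section 3 describes the method, and Section 4 states the guarantees. The proofs are in the appendix. The paper is theoretical, and its constants are not optimized.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^TAx$. The symbols $\tilde O$ and $\tilde\Theta$ hide only powers of $\log(nd/\rho)$, where $\rho$ is the failure probability. Derivatives and arithmetic are exact.

**Definition 1.** Worker $i$ holds a $d\times d$ matrix $H_i\succ0$. A *product* is a query $(i,v)$, answered by $H_iv$. The server chooses queries adaptively. We put $H_I=\sum_{i\in I}H_i$ and $H=\sum_{i=1}^nH_i$.

For (1) we take $H_i=\nabla^2f_i(w)/n$. Semidefinite matrices can be handled by adding $\lambda I/n$ to each, and our bounds do not depend on $\lambda>0$.

**Definition 2.** A matrix $B$ is a *$\delta$-approximation* of $H$ if $(1-\delta)H\preceq B\preceq(1+\delta)H$. Given $b$, a vector $x$ is an *$\varepsilon$-solution* if $\|x-x^*\|_H\le\varepsilon\|x^*\|_H$, where $x^*=H^{-1}b$.

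Let $N_{\rm app}(\delta)$ and $N_{\rm sol}(\varepsilon)$ be the least worst-case numbers of products with which a randomized algorithm solves these tasks with probability at least $2/3$ on every input. Define $N_{\rm sol}(\varepsilon,\kappa)$ likewise, under the promise $\mu I\preceq H_i\preceq\kappa\mu I$ for a known $\mu$.

For quadratic losses, a product is a difference of two gradients. Thus, up to $n$ initial calls, $N_{\rm sol}$ also describes the first-order complexity of (1).

**Definition 3.** A random map $Q$ on $\mathbb R^d$ belongs to $\mathcal U(\omega)$ if $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)\|^2\le(\omega+1)\|x\|^2$ for every $x$.

## 3 FLECS-RT: FLECS with Random Truncation

Started from zero, the block SR1 update used in FLECS approximates $H_i$ from below. Stopping early discards the rest of the matrix, and the discarded parts of $n$ workers can make up almost all of $H$.

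We therefore stop at a random time and divide each SR1 increment by the probability of reaching it. This removes the bias. After a sketch with $k$ columns, the norm of the residual is at most of order $1/k$ times the previous trace. We can thus let the survival probability decay like $1/k$ while keeping the reweighted increments small. This decay offsets the growing cost of the sketches.

Fix $\rho\in(0,1/2]$ and an initial sketch size $m\ge8$ divisible by $4$. Set

$$\ell=\lceil\log_2(2nd/\rho)\rceil,\qquad \Gamma=1100\cdot2^{32\ell/m},\qquad k_j=2^jm,\qquad J=\min\{j\ge0:k_j\ge d\}.$$

**Algorithm 1 (randomly truncated SR1).** *Input:* a set of workers $I$, a matrix $P\succ0$, and an accuracy $\delta\le1/2$.

1. Set $\eta=\delta^2/(16\Gamma\ell^2)$.
2. Independently for each $i\in I$, draw $U$ uniformly from $(0,1]$ and set $p_0=1$, $B_i=X_i=0$. For $j=0,\dots,J$, as long as $U\le p_j$:
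   - Draw a standard Gaussian $G_j\in\mathbb R^{d\times k_j}$. Send $S_j=P^{-1/2}G_j$ to worker $i$ and receive $H_iS_j$.
   - Compute $Y_j=P^{-1/2}H_iS_j-B_iG_j$, then $M_j=G_j^TY_j$ and $C_j=Y_jM_j^\dagger Y_j^T$.
   - Update $B_i\leftarrow B_i+C_j$ and $X_i\leftarrow X_i+C_j/p_j$.
   - Set $p_{j+1}=\min\{p_j,\ \operatorname{tr}M_j/(\eta k_j^2)\}$.
3. Return $P^{1/2}\big(\sum_{i\in I}X_i\big)P^{1/2}$.

A suitable $P$ comes from a random half of the workers.

**Algorithm 2 (Hessian approximation).** *Input:* an accuracy $\delta\le1/2$.

1. Order the workers uniformly at random. Let $I_l$ consist of the first $\min\{2^l,n\}$ of them, and let $T=\lceil\log_2n\rceil$.
2. Compute $P_0=H_{I_0}$ with $d$ products.
3. For $l=1,\dots,T$, let $P_l$ be the output of Algorithm 1 on $(I_l,P_{l-1},\delta_l)$. Here $\delta_l=1/2$ for $l<T$ and $\delta_T=\delta$.
4. Return $P_T$.

The full method takes $K$ trust-region steps. It then freezes the Hessian approximation and switches to compressed gradient differences.

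**Algorithm 3 (FLECS-RT).** *Input:* $w_0$, a radius $r$, an integer $K\ge0$, and $Q\in\mathcal U(\omega)$.

1. For $k=0,\dots,K$, collect the gradients at $w_k$. Compute $B$ by Algorithm 2 at $w_k$, with $\delta=1/4$, failure probability $\rho/(K+1)$ and $m=32\ell$. If $k<K$, set
$$w_{k+1}=w_k+\arg\min_{\|u\|\le r}\big\{\langle\nabla F(w_k),u\rangle+\|u\|_B^2\big\}.$$
2. Keep the last $B$. Write $g_k^i=B^{-1/2}\nabla f_i(w_k)/n$, and set $h_K^i=g_K^i$, $\gamma=1/(\omega+1)$, $\alpha=\gamma/12$.
3. For $k=K,K+1,\dots$:
   - Worker $i$ sends $c_k^i=Q(g_k^i-h_k^i)$, using independent randomness. Set $h_{k+1}^i=h_k^i+\gamma c_k^i$.
   - The server forms $\tilde g_k=\sum_i(h_k^i+c_k^i)$. It lets $w_{k+1}$ be the $\|\cdot\|_B$-projection of $w_k-\alpha B^{-1/2}\tilde g_k$ onto $\{w:\|w-w_K\|\le r\}$.

**Communication complexity.** A product costs one vector in each direction. By Theorem 1 below, a constant-factor Hessian approximation takes $\tilde O(1+d/n)$ vectors per worker on average. The load is uneven, and in the worst case it must be. The proof of Theorem 2(a), with $n'=1$, shows that one worker may have to answer $\Omega(d)$ queries. A method that assigns the same number of products to all workers therefore needs $\Omega(nd)$ in total.

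**Step complexity.** Workers process sketches one column at a time, so they need $O(d)$ memory beyond their oracle. In the compressed phase they receive, one at a time, the rows of $B^{-1/2}$ that $Q$ needs. For Rand-1 this is one row per round. For $m\le d$, Algorithm 2 costs the server $O(d^2)$ operations per product and $O(d^3)$ per level. In factored form it stores $\tilde O((n+d)d)$ numbers in expectation for constant $\delta$, compared with $nd^2$ in FLECS.

## 4 FLECS-RT: Convergence Analysis

We begin with the Hessian approximation, which needs no assumption beyond $H_i\succ0$.

**Theorem 1.** *Algorithm 2 returns a $\delta$-approximation of $H$ with probability at least $1-\rho$. It uses $O(\log(2n)\log(2d))$ rounds, and its expected number of products is*

$$O\Big(nm+2^{32\ell/m}\,d\,\ell^3(\ell+\delta^{-2})\Big).$$

*For $m=32\ell$ this is $O(n\ell+d\ell^4+d\ell^3/\delta^2)$.*

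The next theorem applies to all adaptive randomized algorithms.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n,d\ge1$ and $\delta,\varepsilon\in(0,c]$:*

*(a)* $N_{\rm app}(\delta)\ge c\min\{nd,\ n+d/\delta^2\}$;

*(b)* $N_{\rm sol}(\varepsilon,\kappa)\ge c\,(n+\min\{\sqrt{n\kappa},\ d\})$ *whenever* $\kappa\ge3n$;

*(c)* $N_{\rm sol}(\varepsilon)\ge c\min\Big\{nd,\ n+d+\dfrac{n\log(1/\varepsilon)}{\log(2nd)}\Big\}$.

**Corollary 1.** *For $\delta,\varepsilon\le c$, the three complexities in the table of Section 1 hold. Moreover, if $n\ge\max\{2,d^{1+\theta}\}$ for a fixed $\theta>0$, then, up to constants depending only on $\theta$,*

$$N_{\rm sol}(\varepsilon)=\Theta\Big(n\min\Big\{d,\ 1+\frac{\log(1/\varepsilon)}{\log n}\Big\}\Big).$$

For nonquadratic losses we make two assumptions.

**Assumption 1.** Every $f_i$ is twice continuously differentiable and $\mu$-strongly convex.

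**Assumption 2.** $\nabla^2F(y)\preceq\frac32\nabla^2F(w)$ whenever $\|y-w\|\le r$.

Assumption 2 is a form of Hessian stability (Karimireddy et al., 2018). It holds with $r=\mu/(2L_2)$ if the Hessian is $L_2$-Lipschitz. For regularized logistic regression with features of norm at most one, it holds with $r=\ln(3/2)$ for every $\mu$.

Let $w^*$ minimize $F$, put $F^*=F(w^*)$, and let $\Delta\ge F(w_0)-F^*$. Let $R_0\ge r$ bound $\|w-w^*\|$ on $\{w:F(w)\le F(w_0)\}$.

**Theorem 3.** *Under Assumptions 1 and 2, run Algorithm 3 with*

$$K=\Big\lceil\frac{4R_0}{r}\ln\max\Big\{1,\frac{2\Delta}{\mu r^2}\Big\}\Big\rceil.$$

*It uses $\tilde O((K+1)(n+d))$ products in expectation, where $\tilde O$ also hides powers of $\log(K+2)$. With probability at least $1-\rho$ over Step 1, for all $k\ge0$,*

$$\mathbb E_Q\,[F(w_{K+k})-F^*]\le5\Delta\Big(1-\frac1{24(\omega+1)}\Big)^k.$$

## References

- D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
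- A. Agafonov, B. Erraji, M. Takáč. FLECS-CGD: A federated learning second-order framework via compression and sketching with compressed gradient differences. arXiv:2210.09626, 2022a.
- A. Agafonov, D. Kamzolov, R. Tappenden, A. Gasnikov, M. Takáč. FLECS: A federated learning second-order framework via compression and sketching. arXiv:2206.02009, 2022b.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
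- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
- R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- M. Pilanci, M. Wainwright. Newton sketch. *SIAM J. Optim.*, 2017.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. *NeurIPS*, 2021a.
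- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. arXiv:2106.02969, 2021b.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- K. Wimmer, Y. Wu, P. Zhang. Optimal query complexity for estimating the trace of a matrix. *ICALP*, 2014.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- P. Xu, J. Yang, F. Roosta-Khorasani, C. Ré, M. Mahoney. Sub-sampled Newton methods with non-uniform sampling. *NeurIPS*, 2016.
- X. Zhang, L. Chen, Z. Li, J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.

## A Proofs

### A.1 Basic identities and properties

Let $G$ be a standard Gaussian $a\times k$ matrix, and let $D$ be a fixed matrix. We use the following facts from Halko et al. (2011, Section 10.1 and Appendix A):

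$$\Pr\big(\|DG\|>\|D\|_F+\|D\|(\sqrt k+u)\big)\le e^{-u^2/2}\qquad(u\ge0),\tag{2}$$

$$\mathbb E\|G^\dagger\|_F^2=\frac a{k-a-1}\qquad(k\ge a+2),\tag{3}$$

$$\Pr\Big(\|G^\dagger\|>\frac{e\sqrt k}{k-a+1}\,s\Big)\le s^{-(k-a+1)}\qquad(k\ge a\ge2,\ s\ge1).\tag{4}$$

For $a=k$, the bound of Edelman (1988) reads

$$\Pr(\sigma_{\min}(G)\le t)\le t\sqrt k.\tag{5}$$

If $Z$ is a nonzero nonnegative combination of $\chi_k^2$ variables, then

$$\Pr(Z\le t\,\mathbb EZ)\le(et)^{k/2}.\tag{6}$$

Indeed, convexity gives $\mathbb Ee^{-\lambda Z/\mathbb EZ}\le(1+2\lambda/k)^{-k/2}$. Apply Markov's inequality with $\lambda=k/(2t)$.

Finally, let $Z_i$ be independent $d\times d$ matrices with $0\preceq Z_i\preceq\beta I$ and $\sum_i\mathbb EZ_i\preceq I$. Their total variance is at most $\beta$. For $\delta\le1$, the matrix Bernstein inequality (Tropp, 2012) gives

$$\Pr\Big(\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|>\delta\Big)\le2d\,e^{-3\delta^2/(8\beta)}.\tag{7}$$

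### A.2 Proof of Theorem 1

**Lemma 1.** *Let $R\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $G\in\mathbb R^{d\times k}$ be standard Gaussian. Put $M=G^TRG$ and $R^+=R-RGM^\dagger G^TR$.*

*(i) We have $0\preceq R^+\preceq R$, and $R^+$ is monotone in $R$. If $k\ge d$, then $R^+=0$ almost surely.*

*(ii) If $1\le a\le d$ and $k\ge4a$, then $\mathbb E\operatorname{tr}R^+\le\frac32\sum_{l>a}\lambda_l$.*

*(iii) Let $k\ge8$ be divisible by $4$, and let $s\ge1$. With probability at least $1-3s^{-k/2}$,*

$$\|R^+\|\le1100\,s^4\operatorname{tr}M/k^2.$$

*Proof.* We have $R^+=R^{1/2}(I-\Pi)R^{1/2}$, where $\Pi$ projects onto the range of $R^{1/2}G$. Hence

$$x^TR^+x=\min_y\,(x-Gy)^TR(x-Gy),$$

which gives (i).

Work in an eigenbasis of $R$. Split $x=(x_1,x_2)$ and $G=(G_1;G_2)$ after row $a$, and put $D=\operatorname{diag}(\sqrt{\lambda_l})_{l>a}$. The choice $y=G_1^\dagger x_1$ shows that

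$$R^+\preceq E^TE,\qquad E=D\,[\,-G_2G_1^\dagger,\ I\,].$$

By (3), $\mathbb E\|E\|_F^2=\|D\|_F^2\big(1+\frac a{k-a-1}\big)$. Since $k-a-1\ge2a$, this proves (ii).

For (iii), we may assume $k<d$ and $t:=\operatorname{tr}R>0$. Take $a=k/4$, so that $\|D\|^2\le4t/k$. By (2), (4) and (6), each of the following bounds fails with probability at most $s^{-k/2}$:

$$\|DG_2\|\le(3+2\sqrt{\ln s})\sqrt t\le5\sqrt{st},\qquad\|G_1^\dagger\|\le\frac{4s}{\sqrt k},\qquad\operatorname{tr}M\ge\frac{kt}{es}.$$

When all three hold,

$$\|R^+\|\le\|D\|^2+\|DG_2\|^2\|G_1^\dagger\|^2\le\frac{404s^3t}{k}\le\frac{1100s^4\operatorname{tr}M}{k^2}.\qquad\square$$

**Lemma 2.** *In Algorithm 1, put $\tau_i=\operatorname{tr}\big(H_i(H_i+P)^{-1}\big)$.*

*(i) Worker $i$ computes at most $3m+32\ell\tau_i/\eta$ products in expectation.*

*(ii) If $P\preceq2H_I$, the output is a $\delta$-approximation of $H_I$, except with probability $3|I|\ell\,2^{-4\ell}+2de^{-3\ell}$.*

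*Proof.* Fix $i$ and put $A_i=P^{-1/2}H_iP^{-1/2}$. Draw all the $G_j$ in advance, so that $C_j$, $M_j$ and $p_j$ are defined for every stage and are independent of $U$. Put $R_j=A_i-\sum_{l<j}C_l$. Then $Y_j=R_jG_j$, and $R_{j+1}=R_j^+$ in the notation of Lemma 1. Since $k_J\ge d$, we have $\sum_{j\le J}C_j=A_i$ almost surely. Stage $j$ is executed exactly when $U\le p_j$. Also $J\le\ell$.

(i) Stages $0$ and $1$ cost at most $3m$ together. For $j\ge1$, the identity $\mathbb E\operatorname{tr}M_j=k_j\mathbb E\operatorname{tr}R_j$ bounds the expected cost of stage $j+1$ by

$$2k_j\,\mathbb Ep_{j+1}\le2\min\{k_j,\ \mathbb E\operatorname{tr}R_j/\eta\}.\tag{8}$$

Let $a$ be the number of eigenvalues of $A_i$ above $1$. Since $\tau_i=\operatorname{tr}(A_i(A_i+I)^{-1})$, we have $a\le2\tau_i$, and the remaining eigenvalues sum to at most $2\tau_i$. There are three cases.

- If $a=0$, then $\operatorname{tr}R_j\le\operatorname{tr}A_i\le2\tau_i$.
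- If $a\ge1$ and $k_{j-1}\ge4a$, then $R_{j-1}\preceq A_i$ and Lemma 1(i),(ii) give $\mathbb E\operatorname{tr}R_j\le3\tau_i$.
- If $k_{j-1}<4a$, then $k_j\le16\tau_i$.

As $\eta\le1$, the right side of (8) is at most $32\tau_i/\eta$ in each case. Summing over the stages proves (i).

(ii) Apply Lemma 1(iii) with $s=2^{8\ell/m}$. Except with probability $3|I|\ell\,2^{-4\ell}$, every worker satisfies

$$\|R_{j+1}\|\le\Gamma\operatorname{tr}M_j/k_j^2\qquad\text{for all }j<J.$$

Condition on Gaussian matrices with this property. Only the independent variables $U$ remain random.

If $p_j<1$, then $p_j=\operatorname{tr}M_l/(\eta k_l^2)$ for some $l<j$. Therefore

$$0\preceq C_j\preceq R_j\preceq R_{l+1}\preceq\Gamma\eta\,p_jI.\tag{9}$$

In particular, $C_j=0$ when $p_j=0$, and so $\mathbb EX_i=\sum_jC_j=A_i$. The stages with $p_j=1$ contribute a deterministic matrix to $X_i$. By (9), the remaining part $X_i'$ satisfies $0\preceq X_i'\preceq\ell\Gamma\eta I$.

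Put $A=\sum_{i\in I}A_i\succeq I/2$ and $Z_i=A^{-1/2}X_i'A^{-1/2}$. Then $\sum_i\mathbb EZ_i\preceq I$, and (7) applies with $\beta=2\ell\Gamma\eta=\delta^2/(8\ell)$. Except with probability $2de^{-3\ell}$, it gives

$$(1-\delta)A\preceq\sum_iX_i\preceq(1+\delta)A.$$

Multiplying by $P^{1/2}$ on both sides proves (ii). $\square$

*Proof of Theorem 1.* Workers run each stage in parallel, so there are at most $1+T(J+1)$ rounds.

Let $\mathcal E_l$ be the event that levels $0,\dots,l$ all meet their accuracy. On $\mathcal E_{l-1}$ we have $\frac12H_{I_{l-1}}\preceq P_{l-1}\preceq2H_{I_l}$, so Lemma 2(ii) applies at level $l$. Note that $\sum_{l\ge1}|I_l|\le3n$, $T\le\ell$ and $2^\ell\ge4nd$. Hence

$$\Pr(\mathcal E_T^c)\le9n\ell\,2^{-4\ell}+2d\ell e^{-3\ell}\le2^{-\ell}\le\rho.$$

On $\mathcal E_{l-1}$, the quantities $\tau_i$ at level $l$ satisfy $\tau_i\le2\sigma_i$, where

$$\sigma_i=\operatorname{tr}\big(H_i(H_i+H_{I_{l-1}})^{-1}\big).$$

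The sum of $\sigma_i$ over $I_{l-1}$ is at most $d$. Now let $i$ be the worker at a fixed position in $I_l\setminus I_{l-1}$. Given the set $I_{l-1}\cup\{i\}$, this worker is uniformly distributed in it. Thus $\mathbb E\sigma_i=d/(|I_{l-1}|+1)$. There are at most $|I_{l-1}|$ such positions, and so

$$\mathbb E\Big[\mathbf 1_{\mathcal E_{l-1}}\sum_{i\in I_l}\tau_i\Big]\le4d.$$

By Lemma 2(i), the levels that start before any failure have total expected cost at most

$$d+9nm+2048\,\Gamma d\ell^3(4\ell+\delta^{-2}).$$

Every run uses $O(n(m+d))$ products. Levels that start after a failure therefore add only $O(2^{-\ell}n(m+d))=O(m)$ in expectation. $\square$

### A.3 Proof of Theorem 2

Let $N$ be the number of products allowed.

We first show that $N\ge n/3$ for each task. Compare the input $H_1=\dots=H_n=I$ with the input in which one uniformly random worker holds $3nI$ instead. For $\delta,\varepsilon\le1/4$ and $b\ne0$, no output is correct for both. The two runs coincide except with probability $N/n$. Success probability $2/3$ on both therefore requires $N/n\ge1/3$.

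For the other bounds we use random inputs, so we may assume that the algorithm is deterministic. We may also assume that its queries to each worker are orthonormal. Let $V_i$ be the span of the queries to worker $i$, and put $q_i=\dim V_i$. Write $\mathcal W(V,\nu)$ for the law of $ZZ^T$, where $Z$ has $\nu$ independent standard Gaussian columns in the subspace $V$.

The next lemma is the conditioning argument of Braverman et al. (2020).

**Lemma 3.** *Let the $H_i\sim\mathcal W(\mathbb R^d,\nu)$ be independent, and condition on a transcript with all $q_i\le\nu$. Then $H_i=B_i+R_i$, where $B_i\succeq0$ is a function of the transcript that does not depend on $\nu$, and the $R_i\sim\mathcal W(V_i^\perp,\nu-q_i)$ are independent. For a unit vector $v\in V_i^\perp$,*

$$R_iv=\zeta v+\sqrt\zeta\,\xi,\tag{10}$$

*where $\zeta\sim\chi^2_{\nu-q_i}$ and $\xi$ is an independent standard Gaussian vector in $(V_i+\mathbb Rv)^\perp$.*

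*Proof.* We use induction on the queries. Write $R_i=ZZ^T$ and $Z=vz^T+Z'$, where $z=Z^Tv$. Then $z$ and $Z'$ are independent, and $R_iv=\|z\|^2v+Z'z$. This gives (10).

When $v$ is queried, add $R_ivv^TR_i/(v^TR_iv)$ to $B_i$. The new residual is $Z'(I-zz^T/\|z\|^2)Z'^T$. Given $z$, it has the claimed law and is independent of $Z'z$. The other residuals are unaffected. $\square$

**Proof of (a).** By the bound $N\ge n/3$, we may assume $d\ge4$. Let $n'=\min\{n,\lfloor c_1/\delta^2\rfloor\}$ for a small absolute constant $c_1$. We have $n'\ge1$ if $c$ is small. Take $H_i\sim\mathcal W(\mathbb R^d,d)$ for $i\le n'$, and $H_i=I/n$ otherwise.

Suppose that the first $n'$ workers receive at most $n'd/4$ queries in total. Then the set $L$ of those with $q_i\le d/2$ has size at least $n'/2$. Let $\Pi_i$ project onto $V_i^\perp$. Since $\operatorname{tr}\sum_{i\in L}\Pi_i\ge n'd/4$, the transcript determines a unit vector $v$ with

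$$\sum_{i\in L}a_i^2\ge n'/4,\qquad a_i=\|\Pi_iv\|.$$

Let $B$ be the output. For $i\in L$ with $a_i>0$, apply (10) to $\Pi_iv/a_i$, obtaining variables $\zeta_i$. Condition further on these variables and on the residuals outside $L$. Then $(H-B)v$ is Gaussian, and its covariance has trace at least $\frac d4\sum_{i\in L}a_i^2\zeta_i$. Given the transcript, $\mathbb E\sum_{i\in L}a_i^2\zeta_i\ge n'd/8$.

By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. Two applications of (6), with $k=1$ and $t=10^{-3}$, now give

$$\|(H-B)v\|^2\ge10^{-6}\,n'd^2/32$$

except with probability $0.11$. By (2), $\|H\|\le26n'd$ except with probability $0.02$. A correct output satisfies $\|H-B\|\le\delta\|H\|$.

All three events hold together with positive probability. They imply $\delta^2n'\ge10^{-6}/(32\cdot26^2)$, which is false for small $c_1$. Hence $N>n'd/4$. Together with $N\ge n/3$, this proves (a). $\square$

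For (b) we compare two ranks, in the spirit of the trace estimation bounds of Wimmer et al. (2014).

**Lemma 4.** *Let $s\ge100$ and $W\sim\mathcal W(\mathbb R^s,s-1)$. An algorithm with at most $s/100$ products finds $x\ne0$ with $x^TWx\le10^{-4}\|x\|^2/s$ with probability at most $1/8$.*

*Proof.* Append $x$ as a last query, so that the transcript determines success. Under the alternative law $\mathcal W(\mathbb R^s,s)$, success has probability at most $0.01$ by (5).

By Lemma 3, the two conditional laws of an answer differ only in the law of $\zeta$. It is $\chi_a^2$ in one case and $\chi_{a+1}^2$ in the other, with $a\ge s/2$. Their KL divergence is the Bregman divergence of the log-gamma function between $a/2$ and $(a+1)/2$. The second derivative of that function at $u>1$ is at most $1/(u-1)$. The divergence is therefore at most $1/(4(a-2))\le1/s$.

By the chain rule, the transcripts have divergence at most $0.02$. Pinsker's inequality bounds their total variation distance by $0.1$. $\square$

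**Proof of (b).** Put $c_2=10^{-10}$ and

$$s=\Big\lfloor\min\big\{d/n,\ \sqrt{c_2\kappa/(10n)}\big\}\Big\rfloor.$$

If $s<100$, then $\min\{d,\sqrt{n\kappa}\}=O(n)$, and the bound $N\ge n/3$ suffices. Otherwise put $\lambda=c_2/s$ and choose $n$ disjoint blocks of $s$ coordinates.

On block $i$, independently draw $W_i\sim\mathcal W(\mathbb R^s,s-1)$ conditioned on $\|W_i\|\le9s$. By (2), this event has probability at least $1-e^{-s/2}$. Set $H_i=W_i+(\lambda/n)I$. The promise holds because $1+9ns/\lambda\le\kappa$. Let $b$ have a fixed unit vector $b_i$ in each block and zeros elsewhere. On block $i$, the solution is $x_i^*=(W_i+\lambda I)^{-1}b_i$.

Without the conditioning, deleting one Gaussian column and using (3) gives $\mathbb E\operatorname{tr}(W_i+\lambda I)^{-1}\le2/\lambda+s-2$. Put $\sigma^2=1/(s\lambda)$. Rotation invariance then gives $\mathbb E\|x_i^*\|_H^2\le4\sigma^2$ under the conditioned law. The unit null vector $u_i$ of $W_i$ has a uniformly random direction.

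Let $x$ be the output, and choose $i$ uniformly at random. Each of the following events fails with probability at most $1/20$:

$$\|x^*\|_H^2\le80n\sigma^2,\qquad\|x_i^*\|_H^2\le80\sigma^2,\qquad\|x_i-x_i^*\|_H^2\le\tfrac{20}n\|x-x^*\|_H^2,$$

$$q_i\le20N/n,\qquad|\langle b_i,u_i\rangle|\ge1/(20\sqrt s).$$

The first four bounds follow from Markov's inequality. The last holds because a coordinate of a random unit vector has density at most $\sqrt{s/(2\pi)}$.

With probability at least $0.4$, all five events hold and $x$ is correct. For $\varepsilon\le1/1600$ they give $\|x_i-x_i^*\|_H\le\sigma/40$. Consequently $x_i^TW_ix_i\le100\sigma^2$, and

$$\|x_i\|\ge\frac{|\langle b_i,u_i\rangle|}\lambda-\frac{\|x_i-x_i^*\|_H}{\sqrt\lambda}\ge\frac\sigma{40\sqrt\lambda}.$$

Thus $x_i^TW_ix_i\le1.6\cdot10^5\lambda\|x_i\|^2\le10^{-4}\|x_i\|^2/s$.

Suppose that $N\le ns/2000$. Given one matrix $W$, place it in a random block, simulate the other workers, and abort if $W$ would receive more than $s/100$ queries. This solves the task of Lemma 4 with probability at least $0.4(1-e^{-s/2})>1/8$, a contradiction. Hence $N=\Omega(ns)=\Omega(\min\{d,\sqrt{n\kappa}\})$. $\square$

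**Proof of (c).** Part (b), with $\kappa$ large, gives $N=\Omega(n+d)$. We may therefore assume $n\ge2$, $d\ge4$ and $N\le nd/16$. Take independent $H_i\sim\mathcal W(\mathbb R^d,d)$, let $b=e_1$, and put $t=(nd)^{-5}$. Call worker $i$ *light* while $q_i\le d/4$. Fewer than $n/4$ workers ever cease to be light.

*Claim.* Condition on a transcript. Let $i$ be light, and let $V$ be a subspace of dimension at most $d/4$ determined by the transcript. Except with probability $2dt$,

$$\operatorname{dist}(x^*,V_i)\le\sqrt d\,\|H\|\,t^{-2}\operatorname{dist}(x^*,V).\tag{11}$$

To prove this, write $R_i=ZZ^T$, where $Z$ is a square Gaussian matrix on $V_i^\perp$. For a column $z$ of $Z$, the matrix $H_0=H-zz^T\succeq0$ is independent of $z$, and

$$\langle z,x^*\rangle z=b-H_0x^*.$$

The space $\mathbb Rb+H_0V$ has dimension at most $d/4+1<\dim V_i^\perp$. Choose a unit vector $y\in V_i^\perp$ orthogonal to it, independently of $z$. Then

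$$|\langle z,x^*\rangle|\,|\langle y,z\rangle|=|y^TH_0x^*|\le\|H\|\operatorname{dist}(x^*,V).$$

Except with probability $dt$, we have $|\langle y,z\rangle|\ge t$ for every column and its corresponding $y$. In that case $\|Z^Tx^*\|\le\sqrt d\,\|H\|\,t^{-1}\operatorname{dist}(x^*,V)$. By (5), $\|Z^Tx^*\|\ge t\operatorname{dist}(x^*,V_i)$ except with probability $t\sqrt d$. This proves the claim.

Divide the run into $S\le3N/n+1\le d$ phases of at most $\lfloor n/2\rfloor$ queries. At the end of each phase, apply (11) with $V=V_j$ for all pairs of light workers $i,j$. At the end of the run, also apply it with $V=\mathbb Rx$, where $x$ is the output. The total failure probability is at most $4n^2d^2t<0.01$. By (2) and (5), we also have $t^2I\preceq H\preceq25nd\,I$ except with probability $0.02$.

On these events, $\Lambda=(nd)^{14}$ bounds both the factor in (11) and the square root of the condition number of $H$. Let $a_p$ be the minimum of $\operatorname{dist}(x^*,V_j)$ over light workers after phase $p$, so that $a_0=\|x^*\|$. In each phase some light worker receives no query. Taking it as $i$ in (11) gives $a_p\ge a_{p-1}/\Lambda$. The last application gives $\|x-x^*\|\ge a_S/\Lambda$. Hence

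$$\|x-x^*\|_H\ge\Lambda^{-(S+2)}\|x^*\|_H.$$

The output is also correct with positive probability, so

$$\frac{3N}n+3\ge\frac{\ln(1/\varepsilon)}{14\ln(nd)}.$$

Together with $N=\Omega(n+d)$, this proves (c). $\square$

### A.4 Proof of Corollary 1

Theorem 2 gives the lower bounds, and $nd$ products always determine $H$. Use Theorem 1 with $\rho=1/10$, and stop at ten times the bound on its expected cost. This gives the upper bound on $N_{\rm app}$.

Given a $\delta$-approximation $B$, iterate $x\leftarrow x+B^{-1}(b-Hx)$ from $x=0$. Each step costs $n$ products and multiplies the $H$-norm error by at most $\delta/(1-\delta)\le2\delta$. Taking $\delta=1/4$ gives

$$N_{\rm sol}(\varepsilon)\le\tilde O(n+d)+n\lceil\log_2(1/\varepsilon)\rceil.$$

Combining this with the bound $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ of Allen-Zhu (2018) gives the third row of the table.

If $n\ge d^{1+\theta}$, put $a=\theta/(1+\theta)$, so that $d\le n^{1-a}$. Choose $m=4\lceil64/a\rceil$ and $\delta=n^{-a/4}/4$. Then $2^{32\ell/m}=O(n^{a/4})$. Theorem 1 uses $O(nm+n^{1-a/4}\log^4n)=O_\theta(n)$ products, and $O_\theta(1+\log(1/\varepsilon)/\log n)$ iterations suffice. $\square$

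### A.5 Proof of Theorem 3

Theorem 1 bounds the cost and shows that all $K+1$ approximations are correct with probability at least $1-\rho$. Condition on an outcome of Step 1 with this property. For $k\le K$ and the corresponding $B$, Assumption 2 gives

$$\tfrac12B\preceq\nabla^2F(w)\preceq2B\qquad\text{whenever }\|w-w_k\|\le r.\tag{12}$$

*Trust-region phase.* This argument follows Karimireddy et al. (2018). Put $q(u)=\langle\nabla F(w_k),u\rangle+\|u\|_B^2$ and $v=(r/R_0)(w^*-w_k)$. The objective is nonincreasing by (12), so $\|v\|\le r$. By (12) and convexity,

$$F(w_{k+1})-F(w_k)\le q(v/4)\le\tfrac14\big(F(w_k+v)-F(w_k)\big)\le-\frac r{4R_0}\big(F(w_k)-F^*\big).$$

Thus $F(w_K)-F^*\le\mu r^2/2$, and strong convexity gives $\|w_K-w^*\|\le r$.

*Compressed phase.* We use the Lyapunov argument of Mishchenko et al. (2019) in the metric $B$. Compression in a matrix metric also appears in Safaryan et al. (2021a). Put

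$$e_k=B^{1/2}(w_k-w^*),\qquad g_*^i=B^{-1/2}\nabla f_i(w^*)/n,\qquad g_k=\sum_ig_k^i,$$

$$D_k=\langle g_k,e_k\rangle,\qquad V_k=\sum_i\|h_k^i-g_*^i\|^2.$$

Integrating the Hessians along the segment from $w^*$ to $w_k$ gives $g_k^i-g_*^i=A_ie_k$ with $A_i\succeq0$. By (12), $\frac12I\preceq\sum_iA_i\preceq2I$. In particular $A_i\preceq2I$, however heterogeneous the losses are. Since $\sum_ig_*^i=0$, it follows that

$$\tfrac12\|e_k\|^2\le D_k\le2\|e_k\|^2,\qquad\|g_k\|^2\le2D_k,\qquad\sum_i\|g_k^i-g_*^i\|^2\le2D_k.$$

Take expectations conditional on the past. The compressors are independent and unbiased, so $\mathbb E\tilde g_k=g_k$ and

$$\mathbb E\|\tilde g_k\|^2\le2D_k+2\omega(2D_k+V_k)\le(4D_k+2V_k)/\gamma.$$

Expanding the square and using $\gamma(\omega+1)=1$ gives

$$\mathbb E\|h_{k+1}^i-g_*^i\|^2\le(1-\gamma)\|h_k^i-g_*^i\|^2+\gamma\|g_k^i-g_*^i\|^2.$$

Hence $\mathbb EV_{k+1}\le(1-\gamma)V_k+2\gamma D_k$.

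Let $\Psi_k=\|e_k\|^2+V_k/36$. The projection does not increase the $B$-distance to $w^*$. With $\alpha=\gamma/12$, we obtain

$$\mathbb E\Psi_{k+1}\le\|e_k\|^2-\frac\gamma{12}D_k+\Big(1-\frac\gamma2\Big)\frac{V_k}{36}\le\Big(1-\frac\gamma{24}\Big)\Psi_k.$$

By (12), $\frac14\|e_k\|^2\le F(w_k)-F^*\le\|e_k\|^2$. Also $V_K\le4\|e_K\|^2$, so $\Psi_K\le\frac{40}9\Delta\le5\Delta$. Iterating the last inequality proves the theorem. $\square$
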